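# Antipersistence on many timescales at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer with window $N$ predicts that the last $N$ bits of a binary time series will be followed by the same bit as at their previous occurrence. I ask how far below $1/2$ a single stationary or periodic series can hold the long-time success rates of all observers with $N\le K$. The best common margin is $2^{-\Theta(\log^*K)}$, where $\log^*$ is the iterated logarithm. For large $n$, one series keeps all observers with $n\le N\le 2^{cn}$ below $28\%$ success, where $c>0$ is a constant. Conversely, a stationary series that fools one observer by a margin $\delta$ is predicted better than chance by another, whose window is larger by at most $O(\log(2/\delta))$ exponentiations. This order cannot be improved.

## I. Introduction

For any deterministic prediction algorithm there is a bit sequence on which it always fails. Such anti-predictable sequences have been studied for neural networks [1] and for pattern matching [2]. Metzler [3] considered an observer who looks up the previous occurrence of the last $N$ bits and expects the same continuation. A series on which this observer is wrong more than half of the time is called antipersistent on the scale $N$.

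The generators of Ref. [3] are designed against one window, and their effect on other windows is short-ranged. The completely antipersistent series is predicted perfectly with one more bit of memory. For observers with one or two bits less, the reported success rates are $1/3$ and $3/7$, and they approach $1/2$ as the window shrinks further. A stochastic generator fools several neighbouring observers, but simulations indicate that its margin also fades with the distance between the scales [3,4].

This paper asks whether that is unavoidable: *how antipersistent can one series be on all scales up to $K$ simultaneously?* I know of no earlier treatment of this question. The answer is that the margin must vanish as $K\to\infty$, but only exponentially in $\log^*K$.

Two earlier ideas are used. The construction starts from the Pascal-triangle blocks with which Levin built normal numbers of low discrepancy [5]; Becher and Carton characterized them as nested perfect necklaces [6]. The converse passes repeatedly to a window long enough to contain the previous recurrence. This is the device of Morvai, Yakowitz and Györfi [7], and it is known to produce tower-type waiting times [8]. I combine it with an energy-increment argument of the kind familiar from Szemerédi's regularity lemma. Matching the construction then requires a new entropy bound on the correlations between observers.

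Section II states the results. Sections III and IV contain the constructions, and Sections V and VI show that they are of the right order.

## II. The Model

Let $(x_t)_{t\in\mathbb Z}$ be a stationary series of bits $\pm1$, not necessarily ergodic. The bit to be predicted is $X=x_1$, and the pattern seen by observer $N\ge0$ is $\mu_N=(x_{-N+1},\dots,x_0)$. Let $\tau_N$ be the least $l\ge1$ such that the $N$ bits ending at time $-l$ equal $\mu_N$. The prediction, the success rate and the antipersistence are
$$Y_N=x_{1-\tau_N},\qquad s_N=\mathbb P(X=Y_N),\qquad a_N=1-2s_N=-\mathbb E[XY_N].$$

I use two classical facts about returns to a set of positive measure [9], applied to each $N$-bit pattern. Moving the origin of time to $-\tau_N$ preserves the law of the series, and $\mathbb E\tau_N\le2^N$. The first fact gives, as in Ref. [7],
$$\mathbb E[fY_N]=\mathbb E[fX]\quad\text{for every function } f \text{ of }\mu_N. \tag{1}$$
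The event $\{\tau_N+N\le M\}$ is determined by $\mu_M$, and on this event so are $Y_0,\dots,Y_N$. The second fact gives
$$\mathbb P(\tau_N+N>M)\le \frac{2^N}{M-N}\qquad(M>N). \tag{2}$$

Consequently $a_N$ is continuous under weak convergence of stationary laws. It is also affine under mixtures of laws.

Working with stationary series loses nothing. Among the first $T$ steps of any individual sequence, at most $2^N(1+T/M)$ show a pattern that did not occur in the preceding $M$ steps. Every limit point of the empirical success rates therefore belongs to a stationary law. Conversely, the laws of periodic sequences are weakly dense among stationary laws [10]. So the quantity
$$\alpha(n,K)=\sup_{\text{series}}\ \min_{n\le N\le K}a_N$$
is the same for stationary series and for periodic sequences.

Logarithms are to base 2, and $\log^*y$ is the number of logarithms needed to bring $y$ to at most 1. The letters $c,C$ denote positive absolute constants, which may change from line to line.

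**Theorem 1.** *For all $K\ge n\ge0$, with $d=\log^*K-\log^*n$,*
$$c\,4^{-d}\le\alpha(n,K)\le C\,2^{-cd}.$$

**Theorem 2.** *Let $K\ge n\ge2$ and $\varepsilon=(\log K)/n$. There is a stationary series with $s_N\le\frac12+C\varepsilon$ for $N<n$ and $s_N\le s_*+C\varepsilon$ for $n\le N\le K$, where*
$$s_*=1-\frac12\prod_{j\ge0}\left(1+2^{-1-2^j}\right)=0.27348\ldots$$

**Theorem 3.** *If a stationary series has $a_n\ge\delta>0$, then $s_N\ge\frac12+\delta^2/20$ for some $N>n$ with*
$$\log^*N\le\log^*n+C\log(2/\delta).$$

## III. Antipersistence on a band of timescales

This section proves Theorem 2. Within it, bits are written as elements of $\mathbb F_2$. The series will be an array read row by row.

Rows are numbered by 2-adic integers $\rho=\sum_j\rho_j2^j$. A *$k$-block* is a set of $2^k$ consecutive rows that share all digits $\rho_j$ with $j\ge k$. For $i\ge0$ put
$$P_\rho(i)=\sum_j\rho_j\binom ij \pmod 2 .$$

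**Lemma 1.** *Fix $b,k\ge0$. Let $\rho'$ be the last row before $\rho$ for which $P_{\rho'}$ and $P_\rho$ agree at $b,\dots,b+k-1$. Then*
$$(\rho\bmod2^k)<\rho-\rho'<2^{k+1}.$$
*If $\nu$ is the least $j\ge0$ with $\rho_{k+j}=1$, then*
$$P_\rho(b+k)+P_{\rho'}(b+k)=\binom{b-1}{\nu}\pmod 2,$$
*where $\binom{-1}{\nu}=(-1)^\nu$.*

*Proof.* The forward differences in $i$ satisfy
$$\Delta^hP_\rho(b)=\rho_h+\sum_{j>h}\rho_j\binom b{j-h}.$$
The values at $b,\dots,b+k-1$ correspond bijectively to the differences with $h<k$. Within a $k$-block these determine $\rho_{k-1},\dots,\rho_0$ in turn. So each string of values occurs exactly once in each $k$-block, which is the property used in Refs. [5,6]. Hence $\rho'$ lies in the block preceding that of $\rho$, and the inequalities follow.

Among the digits with $j\ge k$, the two rows differ exactly at $j=k,\dots,k+\nu$. The function $f=P_\rho+P_{\rho'}$ vanishes at $b,\dots,b+k-1$. Therefore, modulo 2,
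$$f(b+k)=\Delta^kf(b)=\sum_{j=0}^{\nu}\binom bj=\binom{b-1}{\nu}.\qquad\square$$

The right-hand side does not depend on $k$, which is why one array can work on many scales. However, the observer searches all columns, so he must be steered to the correct one. I do this by inserting short random labels.

Assume $\varepsilon\le1/100$, since otherwise the theorem is trivial for large $C$. Put
$$L=\lfloor n/2\rfloor,\qquad \ell=\lceil5\log K\rceil,\qquad B=LK^3.$$
Then $\ell\le L/2$, $B\le K^4$ and $1/K\le\varepsilon$. The array has columns $z=0,\dots,B-1$. A column is *frozen* if $z\bmod L<\ell$, and *live* otherwise. Number the live columns $i=0,\dots,B'-1$ from left to right; note that $B'\ge B/2$.

Draw independent fair bits $r_z$. The entry in row $\rho$ and column $z$ is $r_z$ if the column is frozen, and $r_z+P_\rho(i)$ if it is live with number $i$. Read the rows in order, placing $X$ in a uniformly random row $\rho$ and an independent uniformly random column $z$. The resulting series is stationary.

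Fix $N\le K$, and call the $N$ entries preceding a position its window. *The windows of two fixed positions in different columns agree with probability exactly $2^{-N}$.* Indeed, agreement prescribes $r_e+r_{e+h}$ for $N$ consecutive residues $e$ modulo $B$, with a fixed $h\not\equiv0$. A linear dependence among these conditions would be a nonempty set of such residues that is invariant under adding $h$. It would contain a coset of a nontrivial subgroup, which cannot fit into $N\le B/2$ consecutive residues.

Call $z$ *regular* if $z\ge N$ and both $z$ and $z-N$ are live. This fails with probability at most $N/B+2\ell/L=O(\varepsilon)$. For regular $z$ there are two cases.

*The window contains a frozen column.* It then contains a whole run of $\ell$ frozen columns. Its live columns have numbers $b,\dots,b+k-1$ with $k\le N-\ell$, and $z$ has number $b+k$. By Lemma 1, the last match in column $z$ lies fewer than $2^{k+1}B$ steps back. Some other column provides a more recent match with probability at most
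$$2^{k+1}B\,2^{-N}\le2B\,2^{-\ell}\le2/K .$$
Given $z$, the observer therefore errs with probability $e(b)+O(1/K)$, where
$$e(b)=\sum_{\nu\ge0}2^{-\nu-1}\,\mathbf 1\!\left[\tbinom{b-1}{\nu}\text{ is odd}\right]\ge\frac12 . \tag{3}$$

*The window contains no frozen column.* Call an earlier position *near* if it lies $jB-h$ steps back, with $j\ge1$ and $0\le h\le N$. These are the only earlier positions whose entry or window involves $r_z$. Let $Y'$ be the entry at the most recent matching position that is not near, or a fixed bit if there is none. Given $\rho$ and $z$, the bit $Y'$ does not depend on $r_z$, so it equals $X$ with probability $1/2$.

It remains to compare $Y'$ with $Y_N$. Put $R=K2^N$, so that $\mathbb P(\tau_N>R)\le1/K$. Within $R$ steps there are at most $2NR/B$ near positions with $h\ge1$. One of them matches with probability at most $2NK/B\le2/K$. By Lemma 1 with $k=N$, a match with $h=0$ within $R$ steps requires $(\rho\bmod2^N)<\lfloor R/B\rfloor$, which has probability at most $K/B$. So this case occurs together with $Y_N\ne Y'$ with probability $O(1/K)$.

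The two cases show that $s_N\le\frac12+O(\varepsilon)$ for every $N\le K$.

If $N\ge n$, only the first case occurs. As $z$ runs through the regular columns, the number $b$ of the column $z-N$ takes all but $O(\varepsilon B)$ of the values $0,\dots,B'-1$, once each. By Lucas' theorem, the indicator in (3) is periodic in $b$ with period at most $2\nu+1$. Its mean is $2^{-\sigma(\nu)}$, where $\sigma$ is the binary digit sum. Thus
$$1-s_N=\sum_{\nu\ge0}2^{-\nu-1-\sigma(\nu)}+O(\varepsilon)=1-s_*+O(\varepsilon).$$
This proves Theorem 2.

## IV. Joining the bands

The series of Theorem 2 gives almost no advantage to observers below its band. Observers above the band may predict it well, and they have to be outweighed by the next band. The shortest windows need a separate construction.

**Lemma 2.** *For every $n\ge1$ there are $\theta>0$ and a stationary series with $a_N\ge\theta/2$ for $N<n$ and $a_N\ge-\theta/10$ for all $N\ge n$.*

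*Proof.* Let $A_j$ be the event that $\mu_j$ consists only of $+1$'s, and put $f_j=x_{-j}\mathbf 1_{A_j}$. On $A_j$ we have $Y_N=+1$ for $N<j$.

We also have $Y_j=x_{-j}$ on $A_j$. This is clear if $j=0$ or $x_{-j}=+1$. Otherwise the previous occurrence of $\mu_j$ ends before time $-j$. It must be followed by $-1$, since a $+1$ would create a later occurrence.

For fair coin tosses, therefore, $\mathbb E[f_jY_N]$ equals $0$ for $N<j$ and $2^{-j}$ for $N=j$. By (1) it equals $0$ for $N>j$. So $f=\sum_{j<n}2^jf_j$ satisfies $\mathbb E[fY_N]=1$ for all $N<n$.

For small $\theta$, take the stationary Markov chain of order $n$ with $\mathbb E[X\mid\text{past}]=-\theta f$. It has $a_N=\theta\,\mathbb E[fY_N]$. As $\theta\to0$ its law tends to fair coin tossing, so by (2) we get $a_N/\theta\to1$ for $N<n$. For all $N\ge n$, Eq. (1) gives $a_N=-\theta^2\,\mathbb Ef^2$. $\square$

I now prove the lower bound of Theorem 1. Let $n_0$ be a large absolute constant, and put
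$$n_1=\max(n,n_0),\qquad n_{j+1}=\lfloor2^{\sqrt{n_j}}\rfloor .$$
Let $a^{(j)}_N$ refer to the series of Theorem 2 for the band $[n_j,n_{j+1}]$, for which $\varepsilon\le n_j^{-1/2}$. Since $1-2s_*>0.453$, we can choose $n_0$ so that

- $a_N^{(j)}\ge0.45$ for $n_j\le N\le n_{j+1}$;
- $a_N^{(j)}\ge-\gamma_j$ for $N<n_j$, where $\gamma_j\ge0$ and $\sum_j4^j\gamma_j\le0.1$.

Mix these series with weights $4^j$, $j=1,\dots,J$. Each earlier band has $a_N\ge-1$. So for $N$ in band $j$, the weighted sum of the antipersistences is at least
$$0.45\cdot4^j-4^j/3-0.1>0.35 .$$
If $n<n_0$, add the series of Lemma 2 for $n_0$, with weight $1/\theta$. The weighted sum is then at least $1/4$ for every $N$ with $n\le N\le n_{J+1}$. The total weight is at most $C4^J$, because $\theta$ is an absolute constant. Hence $\alpha(n,n_{J+1})\ge c4^{-J}$.

For large $n_0$, the numbers $y_j=\sqrt{n_j}/4$ satisfy $y_{j+1}\ge2^{y_j}$ and $y_1\ge\log n_1$. Thus $\log^*n_{J+1}\ge J+\log^*n-1$. Taking $J=d+2$ gives $n_{J+1}>K$, and the lower bound follows.

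## V. Correlations between observers

To fool many observers at once, a series has to make their predictions agree. I will show that such agreement is paid for with predictability. Write $\|\cdot\|$ for the $L^2$ norm, and put
$$m_N=\mathbb E[X\mid\mu_N],\qquad v_N=\|m_N\|^2\qquad(0\le N\le\infty),$$
where $\mu_\infty$ is the whole past. The numbers $v_N$ are nondecreasing and at most 1. The mean prediction over one octave of windows is
$$\bar Y=\frac1n\sum_{N=n}^{2n-1}Y_N .$$

**Lemma 3.** *For every stationary series and every $n\ge1$,*
$$\|\bar Y\|^2\le C\,(v_\infty+1/n).$$

*Proof.* We may assume $n\ge16$. Put $v=v_\infty$ and $D=2n$. Entropy $H$ and mutual information $I$ are measured in bits.

A bit of mean $m$ has entropy at least $1-m^2$. Hence $k$ consecutive bits have entropy at least $k(1-v)$, even given all earlier bits. I also use Pinsker's inequality [11] in the following form: the squared difference of the means of two laws on $\{\pm1\}$ is at most twice their relative entropy.

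For $N\le D$, the *record* $S_N$ consists of $\mu_N$ and a list. The list has one entry for each time $t<0$ at which an occurrence of $\mu_N$ ends, most recent first. The entry gives the $D$ bits ending at $t$ and the bit $x_{t+1}$; the time $t$ itself is not recorded. The record $S_N$ determines $Y_N$.

Let $u_N=x_{-N}$ be the bit that extends $\mu_N$ to $\mu_{N+1}$. For $N<D$, the record $S_{N+1}$ is obtained from $S_N$ and $u_N$ by keeping the entries that match $\mu_{N+1}$.

*Step 1: the records say little about the longer pattern.* Put
$$h_N=H(\mu_D\mid S_N),\qquad \eta_N=1-H(u_N\mid S_N),\qquad I_N=I(\mu_D;S_N\mid S_{N+1}).$$
The chain rule gives $h_N=1-\eta_N+h_{N+1}-I_N$, and $h_D=0$. I claim that
$$\sum_{N=n}^{D-1}(\eta_N+I_N)=n-h_n\le8nv+3. \tag{4}$$

Only the inequality needs proof. Let $O=\{\tau_n\le D\}$ and $q=\mathbb P(O)$. This event depends on $\mu_{3n}$, and it holds for at most $D2^{2n}$ values of that string. Therefore
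$$3n(1-v)\le H(\mu_{3n})\le1+q(2n+\log D)+(1-q)3n.$$
Since $n-\log D\ge n/2$, it follows that $qn\le6nv+2$.

Let $\mathcal P=(x_t)_{t\le-D}$. Outside $O$, the record $S_n$ is a function of $\mu_n$ and $\mathcal P$. Given $\mu_n$, only $n$ bits of $\mu_D$ are unknown. Hence
$$h_n\ge H(\mu_D\mid S_n,\mathcal P,\mathbf 1_O)\ge H(\mu_D\mid\mu_n,\mathcal P,\mathbf 1_O)-qn\ge 2n(1-v)-n-1-qn .$$
This proves (4).

*Step 2: neighbouring observers.* Fix $n\le N<D$ and put
$$g_N=\mathbb E[Y_N\mid S_{N+1}]-\tfrac12Y_{N+1}.$$
I claim that
$$\|g_N\|^2\le C(\eta_N+v). \tag{5}$$

Write $g=g_N=G(S_{N+1})$, where $G$ is defined on all records, including those with empty lists, and $|G|\le3/2$. Let $g_\pm$ be the values of $G$ on the two records that $S_N$ would produce for $u_N=\pm1$. Then $g=g_{u_N}$. Denote the other value by $g'=g_{-u_N}$.

Let $\beta=\mathbb E[u_N\mid S_N]$. Pinsker's inequality gives $\|\beta\|^2\le2\eta_N$. Where $|\beta|\le1/2$, the conditional probabilities of the two values of $u_N$ differ by a factor of at most 3. The complementary event has probability at most $4\|\beta\|^2$. Thus
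$$\|g'\|^2\le3\|g\|^2+9\|\beta\|^2. \tag{6}$$
Since $Y_N$ and $g_\pm$ are functions of $S_N$,
$$\mathbb E[Y_N(g-g')]=\mathbb E[Y_N\beta(g_+-g_-)]\le\|\beta\|\,(\|g\|+\|g'\|). \tag{7}$$

To evaluate $\mathbb E[Y_N(g+g')]=\mathbb E[Y_N(g_++g_-)]$, move the origin to $-\tau_N$. In the new coordinates, $Y_N$ becomes $X$, and the old record becomes $S_N$ with the entry $(\mu_D,X)$ placed in front. This entry goes into the sublist belonging to $u_N$, and the other sublist is unchanged. Let $\hat S_{N+1}$ be $S_{N+1}$ with this entry in front. Then
$$\mathbb E[Y_N(g+g')]=\mathbb E[X\,G(\hat S_{N+1})]+\mathbb E[Xg'].$$

The same change of origin, with $\tau_{N+1}$ in place of $\tau_N$, shows that the first term on the right equals $\mathbb E[Y_{N+1}g]$. The second equals $\mathbb E[m_\infty g']$, because $g'$ depends only on the past, so it is at most $\sqrt v\,\|g'\|$. Together with (7), this gives
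$$\|g\|^2=\mathbb E\big[g\,(Y_N-\tfrac12Y_{N+1})\big]\le\tfrac12\|\beta\|(\|g\|+\|g'\|)+\tfrac12\sqrt v\,\|g'\| .$$
Inserting (6) and solving the quadratic inequality yields $\|g\|\le3(\|\beta\|+\sqrt v)$. This proves (5).

*Step 3: summation.* The $\sigma$-fields $\mathcal G_N=\sigma(\mu_D,S_N)$ decrease with $N$, and $Y_N$ is $\mathcal G_N$-measurable. So the variables $\xi_N=Y_N-\mathbb E[Y_N\mid\mathcal G_{N+1}]$ are orthogonal, with norms at most 1. Put
$$e_N=\mathbb E[Y_N\mid\mathcal G_{N+1}]-\mathbb E[Y_N\mid S_{N+1}].$$
By Pinsker's inequality, $\|e_N\|^2\le2I(Y_N;\mu_D\mid S_{N+1})\le2I_N$.

Now sum the identity $Y_N-\frac12Y_{N+1}=\xi_N+e_N+g_N$ over $n\le N<D$. The left side sums to $\frac12n\bar Y+\frac12(Y_n-Y_D)$. By (4) and (5),
$$\tfrac12n\|\bar Y\|\le1+\sqrt n+\Big(n\sum_N\|e_N+g_N\|^2\Big)^{1/2}\le C\sqrt{n(nv+1)}.\qquad\square$$

## VI. Predictability on longer timescales

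The next estimate shows that once the series is somewhat predictable, further observers can be held back only if its predictability keeps growing.

**Lemma 4.** *For every stationary series and every $n\ge1$, with $M=2^{3n}$,*
$$\frac1n\sum_{N=n}^{2n-1}(2s_N-1)\ \ge\ v_n-C\sqrt{(v_M-v_n)(v_M+1/n)}-2^{2-n}.$$

*Proof.* Let $Z=\bar Y$ on the event $\{\tau_{2n}+2n\le M\}$, and $Z=0$ otherwise. Then $Z$ is a function of $\mu_M$, and (2) gives $\mathbb E|\bar Y-Z|\le2^{1-n}$.

Consider the stationary Markov chain of order $M$ whose blocks of $M+1$ bits have the same law as those of the given series. For this chain, $Z$ has the same law, and $v_\infty$ equals the original $v_M$. Since $|Z|\le|\bar Y|$, Lemma 3 applied to the chain gives $\|Z\|^2\le C(v_M+1/n)$.

For the original series, (1) gives $\mathbb E[m_n\bar Y]=\mathbb E[m_nX]=v_n$. The left side of the lemma is
$$\mathbb E[X\bar Y]\ge\mathbb E[m_MZ]-2^{1-n}\ge v_n+\mathbb E[(m_M-m_n)Z]-2^{2-n}.$$
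Apply the Cauchy–Schwarz inequality, using $\|m_M-m_n\|^2=v_M-v_n$. $\square$

To prove Theorem 3, suppose that $a_n\ge\delta$. Put
$$n_1=\lceil100\cdot2^n/\delta^2\rceil,\qquad n_{j+1}=2^{3n_j},\qquad V_j=v_{n_j}.$$
By (2), the prediction $Y_n$ is within $\delta/2$ in $L^1$ of a function of $\mu_{n_1}$ bounded by 1. Hence $\delta\le\|m_{n_1}\|+\delta/2$, so $V_j\ge V_1\ge\delta^2/4$ for all $j$. In particular,
$$2^{2-n_j}\le1/n_j\le V_j/10 .$$

Suppose that all observers with $n_j\le N<2n_j$ have $s_N<\frac12+\delta^2/20$. The left side of Lemma 4, applied at $n_j$, is then below $\delta^2/10\le0.4V_j$. It follows that
$$V_j^2\le C\,(V_{j+1}-V_j)\,V_{j+1},$$
and therefore $V_{j+1}\ge(1+c)V_j$.

Since $V_j\le1$, the supposition must fail for some $j\le C\log(2/\delta)$. This gives an observer with $n<N<2n_j$ and $s_N\ge\frac12+\delta^2/20$. From $4n_{j+1}\le2^{4n_j}$ we obtain
$$\log^*N\le j+\log^*(4n_1)\le\log^*n+C\log(2/\delta).$$
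This proves Theorem 3.

Finally, if $a_N\ge\delta>0$ for all $n\le N\le K$, the successful observer must have a window longer than $K$. So $d\le C\log(2/\delta)$, which is the upper bound of Theorem 1.

## VII. Results and conclusion

Antipersistence need not be tied to one timescale. For large $n$, a single periodic sequence keeps all observers with windows between $n$ and $2^{cn}$ below $28\%$ success. A small margin $\delta$ can be maintained against every window from $0$ up to a tower of twos of height proportional to $\log(1/\delta)$.

No stationary series does better, apart from the constant factor in that height. The observers can be fooled together only if their predictions are correlated, and such correlation makes the next bit predictable from an exponentially longer past. This predictability must grow by a fixed factor with each exponentiation, and it cannot exceed 1.

Two constants remain undetermined. The bounds of Theorem 1 do not fix the base of the exponential in $\log^*K$, and I have not shown that $s_*$ is the lowest success rate attainable on a wide band.
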